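\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Quantitative Task Decomposition: A Finite-Dimensional Hammersley--Clifford Theorem for Weighted Automata on Acyclic Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of agents is often required to deliver a number on every run, such as a probability of success. This paper studies when such a quantitative task can be divided among agents that each see only some of the events. The task is a finite weighted automaton over a field of characteristic zero. A decomposition is a tuple of local finite weighted automata, over the same field, whose parallel composition gives every string the prescribed value. An evident requirement is that this value be a product of arbitrary functions of the local observations. We prove that for two agents the requirement is also sufficient, although the usual factors, obtained by marginalizing and conditioning, may have no finite automaton. The requirement amounts to one quadratic identity, which can be tested in polynomial time for weights in $\mathbb Q$. The proof rests on a factorization theorem for noncommutative rational series: every pointwise singular $2\times2$ matrix of such series is the pointwise product of a column and a row of such series. A hierarchical algorithm extends the characterization and the test to every acyclic architecture. On every other architecture the requirement is not sufficient, and both it and decomposability are undecidable. The local automata obtained need not be stochastic, and no explicit bound on their dimension is given. A three-robot example illustrates the method.
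\end{abstract}

\section{Introduction}

Top-down design of a multi-agent system starts from one specification for the team and ends with one specification for each member. Karimadini and Lin \cite{KL11} formulated this step for logical tasks. The task is a deterministic automaton, each agent receives its natural projection, and the task is decomposable when the parallel composition of the projections is bisimilar to it. They gave conditions for two agents, proposed a hierarchical algorithm that removes one agent at a time, and asked whether that algorithm succeeds on every decomposable task. Their later paper \cite{KL11b} treats any number of agents and reports a three-agent task on which it fails.

A logical task says which runs are allowed, but it cannot say how well the team performs on them. Reliabilities, expected rewards and numbers of available plans are functions from strings to numbers. The standard finite description of such a function is a weighted automaton \cite{BR}, which is a linear system switched by the events. This class contains deterministic automata, probabilistic automata and hidden Markov models. Under parallel composition the local values multiply, as the success probabilities of independent agents do. This paper asks which weighted automata are parallel compositions of local weighted automata.

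The difficulty is one that logical tasks do not have. If a regular language is a synchronous product of any local languages, then it is the product of its own projections, and these are regular. For numbers there is no such canonical choice. After each shared history, a scalar can be moved from one agent to the other. The natural ways to fix these scalars involve division, and a quotient of two weighted automata is in general not a weighted automaton. One has to fix infinitely many scalars so that both agents become finite-dimensional together, and it is not clear that this is possible.

Related questions have been studied in three settings. The first is the decomposition of languages and transition systems \cite{WH,CMT}. There, two-agent decomposability is tested by running two copies of the task automaton \cite{KMS}, and tests for many agents can sometimes be reduced to tests for fewer \cite{LMWS}. The second is the factorization of probability distributions. By the Hammersley--Clifford theorem, conditional independence yields a product of local potentials when the distribution is positive, and positivity can be dropped exactly for decomposable graphs \cite{Lau,GMS}. Acyclic database schemes play the same role for relations \cite{BFMY}. These results place no restriction on the memory needed to compute a potential. The third is the algebra of rational series under the pointwise, or Hadamard, product. With one event, a rational series is eventually an exponential polynomial, and the factorization of these goes back to Ritt \cite{Ritt}. With several noncommuting events, Bell and Smertnig \cite{BS} determined the invertible elements. To our knowledge, no theorem giving a common refinement of two factorizations was known in that case.

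We prove such a refinement theorem and use it to show that, for two agents, every weighted automaton in characteristic zero that factors through arbitrary local functions also factors through local weighted automata. The condition for this is a single exchange identity. We then give a hierarchical algorithm that succeeds on every decomposable task over an acyclic architecture. Finally, we show that acyclicity is the exact boundary. On each fixed cyclic architecture, some task factors only through infinite-dimensional agents, and decomposability is undecidable. Two ideas in the proof are borrowed: the use of irreducible varieties as the states of a finite control, from \cite{BS}, and induction on matrix rank through algebraic groups, from \cite{HOPW}. The new ingredients are a finite control whose transitions are places of function fields, and a finiteness argument that lets factorizations be carried backwards along those places.

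Section~\ref{sec:problem} sets up the model and states the problems. Section~\ref{sec:two} solves them for two agents. Section~\ref{sec:hier} gives the hierarchical algorithm and the classification of architectures. Section~\ref{sec:example} treats a team of three robots, and Section~\ref{sec:conclusion} concludes. All lemmas are proved in the Appendix.

\section{Problem formulation}\label{sec:problem}

Throughout, $k$ is a field of characteristic zero and event sets are finite. In statements about algorithms, the input has weights in $\mathbb Q$. We write $\varepsilon$ for the empty string and $|w|_e$ for the number of occurrences of $e$ in $w$.

\begin{definition}[Weighted automaton]
A weighted automaton of dimension $N$ over an event set $E$ is a triple $(\lambda,\mu,\gamma)$, where $\lambda\in k^{1\times N}$, $\gamma\in k^{N\times1}$, and $\mu:E^*\to k^{N\times N}$ is a monoid morphism. It computes the function $f(w)=\lambda\mu(w)\gamma$. Such a function is called a \emph{rational series}, and $\supp f=\{w:f(w)\ne0\}$. A rational series over a single event is called a \emph{linear recurrence}.
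\end{definition}

We use three known facts.
\begin{itemize}
\item[(F1)] Characteristic functions of regular languages are rational. Rational series are closed under sums, pointwise products, precomposition with morphisms, Cauchy products, and the star of a matrix of series without constant term \cite{BR}.
\item[(F2)] Whether a weighted automaton over $\mathbb Q$ computes the zero function is decidable in polynomial time \cite{BR,Tzeng}.
\item[(F3)] If a sequence and its reciprocal are both linear recurrences, then for some $d$ the sequence is eventually geometric on each residue class modulo $d$ \cite[Theorems 1.1 and 1.2]{BS}.
\end{itemize}

\begin{definition}[Architecture and parallel composition]
An architecture is a tuple $(E_1,\dots,E_n)$ of event sets with union $E$. For $F\subseteq E$, the natural projection $p_F$ erases the events outside $F$, and $p_i=p_{E_i}$. Given weighted automata $(\lambda_i,\mu_i,\gamma_i)$ over $E_i$, put $\mu_i(e)=I$ for $e\notin E_i$. Their parallel composition is $(\bigotimes_i\lambda_i,\bigotimes_i\mu_i,\bigotimes_i\gamma_i)$.
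\end{definition}

If the local automata compute $f_1,\dots,f_n$, their parallel composition computes
\begin{equation}\label{eq:product}
f(w)=\prod_{i=1}^n f_i(p_i(w)).
\end{equation}

\begin{definition}[Factorability and decomposability]
A rational series $f$ over $E$ is \emph{factorable} if \eqref{eq:product} holds for some functions $f_i:E_i^*\to k$. It is \emph{decomposable} if \eqref{eq:product} holds for some rational series $f_i$.
\end{definition}

For the characteristic function of a regular language, both notions say that the language is the synchronous product of its projections. As in \cite{CMT}, and unlike \cite{KL11}, the local automata are not prescribed in advance. The following example shows why this freedom is needed.

\begin{example}\label{ex:coins}
Let $k=\mathbb R$, $E_1=\{c,a\}$, $E_2=\{c,b\}$, and $\delta_m=2^{-m}$. Put
\[
f(c^m)=1-\delta_m^2,\quad f(c^ma)=\tfrac{1-\delta_m}2,\quad f(c^mb)=\tfrac{1+\delta_m}2,\quad f(c^mab)=f(c^mba)=\tfrac14,
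\]
and $f=0$ elsewhere. This is the acceptance probability of a finite probabilistic automaton, which tosses two coins at each $c$ and remembers which of them has ever shown tails. It has a decomposition with $f_1(c^m)=1+\delta_m$, $f_2(c^m)=1-\delta_m$, $f_1(c^ma)=f_2(c^mb)=\frac12$, and zero elsewhere.

The weighted analogue of projection does not find it. Summing out the event $b$ gives the first agent the series $(\frac32-\delta_m)f_1$. The second agent would then need the value $1/(3-2\delta_m)$ on $c^mb$, which by (F3) is not a linear recurrence.
\end{example}

This leads to two problems.

\begin{problem}\label{pr:memory}
On which architectures is every factorable rational series decomposable?
\end{problem}

\begin{problem}\label{pr:test}
On which architectures can decomposability be decided, and by what conditions?
\end{problem}

\section{Task decomposition for two agents}\label{sec:two}

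A \emph{cut} is a pair $(F_1,F_2)$ of event sets with union $E$. The events of $C=F_1\cap F_2$ are common and the others are private. The condition below compares two private behaviors of each side along one common history.

\begin{definition}[Exchange condition]
A \emph{tagged string} is a string over $C\cup\{e^1,e^2:e\in E\setminus C\}$. For a tagged string $z$ and $i,j\in\{1,2\}$, the string $z_{ij}\in E^*$ keeps the common events, the events of $F_1\setminus C$ with tag $i$, and the events of $F_2\setminus C$ with tag $j$, and then drops the tags. The series $f$ satisfies the exchange condition $EC$ on the cut if, for all $z$,
\[
\Delta_f(z):=f(z_{11})f(z_{22})-f(z_{12})f(z_{21})=0 .
\]
\end{definition}

\begin{lemma}\label{lem:exchange}
A rational series is factorable over $(F_1,F_2)$ if and only if it satisfies $EC$ on that cut. For weights in $\mathbb Q$, this is decidable in polynomial time.
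\end{lemma}
\begin{proof}
See Appendix~\ref{app:exchange}.
\end{proof}

The main step is to make the factors finite-dimensional. To accommodate private events, we carry it out for automata whose transitions contain free parameters.

\begin{definition}[Parametric series]
Fix a finite, possibly empty, tuple $t$ of variables. A parametric series $\Phi$ over $C$ is given by vectors $\lambda,\gamma$ over $k$ and matrices $\mu_e(t)\in k[t]^{N\times N}$ for $e\in C$. Its value on a string is the polynomial
\[
\Phi(e_1\cdots e_l)=\lambda\,\mu_{e_1}(t_1)\cdots\mu_{e_l}(t_l)\,\gamma\in k[t_1,\dots,t_l],
\]
where $t_1,\dots,t_l$ are disjoint copies of $t$. Products of parametric series are taken string by string.
\end{definition}

\begin{lemma}\label{lem:split}
If four parametric series satisfy $\Phi_{11}\Phi_{22}=\Phi_{12}\Phi_{21}$, then there are parametric series $x_1,x_2,y_1,y_2$ with $\Phi_{ij}=x_iy_j$ for all $i,j\in\{1,2\}$.
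\end{lemma}
\begin{proof}
See Appendix~\ref{app:split}.
\end{proof}

When $t$ is empty, Lemma~\ref{lem:split} says that any two ways of writing a series as a pointwise product of two rational series have a common refinement. The two lemmas give the main result.

\begin{theorem}\label{thm:two}
Let $f$ be a rational series over $E=E_1\cup E_2$, with weights in a field of characteristic zero. The following are equivalent:
\begin{enumerate}
\item $f$ satisfies $EC$ on $(E_1,E_2)$;
\item $f$ is factorable;
\item $f$ is decomposable.
\end{enumerate}
For weights in $\mathbb Q$, they can be tested in polynomial time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exchange}, it remains to show that 2) implies 3). Let $(\lambda,\mu,\gamma)$ compute a factorable series $f$, and let $C=E_1\cap E_2$.

First we turn private behavior into parameters. Among the matrices $\mu(u)$ with $u\in(E_1\setminus C)^*$, choose a basis of their span. Let $B_1(\alpha)$ be the linear combination of this basis with a tuple $\alpha$ of variable coefficients, and define $\alpha(u)$ by $\mu(u)=B_1(\alpha(u))$. Define $B_2(\beta)$ and $\beta(v)$ in the same way for $v\in(E_2\setminus C)^*$. Add a start symbol $\#$ with $\mu(\#)=I$. Let $\Phi$ be the parametric series over $C\cup\{\#\}$ with vectors $\lambda,\gamma$ and matrices $\mu(e)B_1(\alpha)B_2(\beta)$.

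Write $\Phi_c(\boldsymbol\alpha,\boldsymbol\beta)$ for its value on $c$, where the bold letters collect the variables of all positions. Each coefficient of $\Phi_c$ is a value $f(w)$, in which $p_1(w)$ is determined by $c$ and the monomial in $\boldsymbol\alpha$, and $p_2(w)$ by $c$ and the monomial in $\boldsymbol\beta$. Factorability therefore gives polynomials $G_c,H_c$ with
\[
\Phi_c(\boldsymbol\alpha,\boldsymbol\beta)=G_c(\boldsymbol\alpha)H_c(\boldsymbol\beta).
\]

Next take two copies of the variables, so that $t=(\alpha^1,\alpha^2,\beta^1,\beta^2)$, and put $\Phi_{ij}(c)=\Phi_c(\boldsymbol\alpha^i,\boldsymbol\beta^j)$. These four parametric series satisfy the hypothesis of Lemma~\ref{lem:split}, so $\Phi_{ij}=x_iy_j$. Suppose that $\Phi_c\ne0$. Cancelling $y_1(c)$ gives
\[
x_1(c)\,G_c(\boldsymbol\alpha^2)=x_2(c)\,G_c(\boldsymbol\alpha^1).
\]
The polynomials $G_c(\boldsymbol\alpha^1)$ and $G_c(\boldsymbol\alpha^2)$ have no variable in common and are therefore coprime. Hence $G_c(\boldsymbol\alpha^1)$ divides $x_1(c)$. Likewise $H_c(\boldsymbol\beta^1)$ divides $y_1(c)$. Since $x_1(c)y_1(c)=G_c(\boldsymbol\alpha^1)H_c(\boldsymbol\beta^1)$, both quotients are constants. Thus $x_1(c)$ involves only $\boldsymbol\alpha^1$, and $y_1(c)$ involves only $\boldsymbol\beta^1$. If instead $\Phi_c=0$, then $x_1(c)$ or $y_1(c)$ is the zero polynomial.

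Let $\hat G$ be $x_1$ with all variables other than $\alpha^1$ set to zero, and let $\hat H$ be $y_1$ with all variables other than $\beta^1$ set to zero. These are parametric series, and in both cases $\Phi_c(\boldsymbol\alpha,\boldsymbol\beta)=\hat G_c(\boldsymbol\alpha)\hat H_c(\boldsymbol\beta)$.

Finally we return from parameters to events. For $e_r\in C$ and $u_r\in(E_1\setminus C)^*$, set
\[
f_1(u_0e_1u_1\cdots e_lu_l)=\hat G_{\#e_1\cdots e_l}\bigl(\alpha(u_0),\dots,\alpha(u_l)\bigr),
\]
and define $f_2$ from $\hat H$ in the same way. Every $w\in E^*$ has the same two projections as a string $u_0v_0e_1u_1v_1\cdots e_lu_lv_l$ with $v_r\in(E_2\setminus C)^*$, and so has the same value under $f$. That value is $\Phi_{\#e_1\cdots e_l}$ evaluated at the $\alpha(u_r)$ and $\beta(v_r)$. Hence $f(w)=f_1(p_1(w))f_2(p_2(w))$.

Let $\lambda',\mu'_e(\alpha),\gamma'$ represent $\hat G$. The coordinates of $\alpha(u)$ are rational series in $u$. By (F1), so are the entries of the matrix series $S_e=\sum_u\mu'_e(\alpha(u))\,u$. Therefore $f_1=\lambda'S_\#\bigl(\sum_{e\in C}eS_e\bigr)^*\gamma'$ is rational, the products here being Cauchy products. The same argument applies to $f_2$.
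\end{proof}

\begin{remark}
$EC$ is the analogue of conditional independence of the private histories given the common one. For the characteristic function of a prefix-closed language, it contains the conditions $DC1$ and $DC2$ of \cite{KL11} and plays the role of $DC3$. Nothing corresponds to $DC4$, which concerns the particular projections used there.
\end{remark}

\begin{remark}\label{rem:stochastic}
Theorem~\ref{thm:two} becomes false if weighted automata are replaced by probabilistic automata throughout. Every decomposition in Example~\ref{ex:coins} has the values $\theta_mf_1$ and $f_2/\theta_m$ on the strings listed there, and both $\theta_m$ and $1/\theta_m$ are linear recurrences. Local values in $[0,1]$ would require $1-\delta_m\le\theta_m\le1/(1+\delta_m)$. Then $\theta_m$ would tend to $1$ without reaching it, contrary to (F3).
\end{remark}

\section{Hierarchical decomposition}\label{sec:hier}

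Following \cite{KL11}, we treat larger teams by removing one agent at a time. The architectures suited to this are the acyclic ones of \cite{BFMY}.

\begin{definition}[Acyclic architecture]
An architecture is \emph{acyclic} if its agents can be numbered so that every $i<n$ has a parent $\pa(i)>i$ with $E_i\cap\bigcup_{l>i}E_l\subseteq E_{\pa(i)}$. Otherwise it is \emph{cyclic}. For an acyclic architecture we fix such a numbering and such parents. Removing an edge of the resulting tree divides the agents into two teams. The event sets of the two teams form a \emph{tree cut}.
\end{definition}

Theorem~\ref{thm:two} cannot simply be iterated. On the shared histories where the first agent's factor vanishes, the remaining factor is unconstrained, and it may violate $EC$ on a later cut. These histories need not form a regular language. The next lemma removes this obstacle. Call a language a \emph{support image} if it is the image of the support of a rational series under a morphism that sends each event to an event or to $\varepsilon$.

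\begin{lemma}\label{lem:separate}
If $L$ and $L'$ are disjoint support images, then some regular language contains $L$ and is disjoint from $L'$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:separate}. The case of two complementary supports is a theorem of Restivo and Reutenauer \cite{RR}.
\end{proof}

\begin{lemma}\label{lem:inherit}
Let $(E_1,\dots,E_n)$ be acyclic, with $n\ge2$, and put $E'=\bigcup_{i\ge2}E_i$. If a rational series $f$ satisfies $EC$ on all tree cuts, then $f(w)=g(p_1(w))h(p_{E'}(w))$ for rational series $g,h$ such that $h$ satisfies $EC$ on all tree cuts of $(E_2,\dots,E_n)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:inherit}.
\end{proof}

\begin{algorithm}[Hierarchical decomposition over $\mathbb Q$]\label{alg}\leavevmode
\begin{enumerate}
\item Test $EC$ for $f$ on the $n-1$ tree cuts. Reject if a test fails. Otherwise set $h_1=f$.
\item For $i=1,\dots,n-1$, enumerate pairs of weighted automata over $E_i$ and $\bigcup_{l>i}E_l$. Stop at a pair whose parallel composition computes $h_i$ and whose second member satisfies $EC$ on the tree cuts of $(E_{i+1},\dots,E_n)$. Call their series $f_i$ and $h_{i+1}$.
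\item Return $f_1,\dots,f_{n-1}$ and $f_n=h_n$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:acyclic}
Let $f$ be a rational series over an acyclic architecture, with weights in a field of characteristic zero. Then $f$ is decomposable if and only if it is factorable, and this holds if and only if $f$ satisfies $EC$ on the $n-1$ tree cuts. For weights in $\mathbb Q$, Step~1 of Algorithm~\ref{alg} decides this in polynomial time, and the algorithm returns a decomposition whenever one exists.
\end{theorem}

\begin{proof}
A decomposable series is factorable. A factorable series satisfies $EC$ on every tree cut, as one sees by grouping the factors of each team. If $EC$ holds on all tree cuts, then Lemma~\ref{lem:inherit} and induction on $n$ give a decomposition, the case $n=1$ being trivial. The tests in the algorithm are those of Lemma~\ref{lem:exchange} and (F2). Each search in Step~2 ends by Lemma~\ref{lem:inherit}, applied with $k=\mathbb Q$.
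\end{proof}

\begin{remark}
Suppose that $k=\mathbb R$ and $f$ takes values in $[0,1]$. Then the same test decides whether $f$ is the joint acceptance probability of independent randomized agents with unrestricted memory. Indeed, replace each $f_i$ in \eqref{eq:product} by $|f_i|$. Let $\sigma(c)$ be the supremum of $f_1(u)$ over the strings $u$ with $p_{E_1\cap E'}(u)=c$. Divide $f_1$ by $\sigma$ and multiply $f_{\pa(1)}$ by $\sigma$. Where $\sigma$ is $0$ or $\infty$, the series $f$ vanishes, and we set both factors to zero. Now $f_1$ and the product of the other factors both lie in $[0,1]$, and the step can be repeated. By Remark~\ref{rem:stochastic}, this normalization and finite dimension cannot always be had together.
\end{remark}

We now turn to cyclic architectures. Let $\omega$ be a rational series over two events $a,b$, with regular support $H$. We say that $\phi,\psi:\mathbb N\to k\setminus\{0\}$ \emph{balance} $\omega$ if $\omega(w)=\phi(|w|_a)\psi(|w|_b)$ for all $w\in H$.

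\begin{lemma}\label{lem:cyclic}
Fix a cyclic architecture. From automata for $\omega$ and $H$ one can construct a rational series $f$ over $E$, whose values are $0$, $1$ or values of $\omega$, with the following properties.
\begin{enumerate}
\item $f$ is factorable if and only if some pair balances $\omega$.
\item If two linear recurrences balance $\omega$, then $f$ is decomposable.
\item If $f$ is decomposable, then there are a balancing pair $\phi,\psi$ and linear recurrences $\psi_+,\psi_-$ such that $\psi_-(j)\ne0$ and $\psi(j)=\psi_+(j)/\psi_-(j)$ whenever $j=|w|_b$ for some $w\in H$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cyclic}.
\end{proof}

\begin{theorem}\label{thm:cyclic}
For every fixed cyclic architecture and every field of characteristic zero:
\begin{enumerate}
\item some rational series with values in $\mathbb Q\cap[0,1]$ is factorable but not decomposable;
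\item factorability and decomposability are both undecidable, even for series with values in $\{0,\frac12,1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For 1), let $\omega((ab)^j)=1$ and $\omega((ab)^jb)=2^{-j}$ for $j\ge0$, with $\omega=0$ elsewhere. The balancing pairs are exactly those with $\psi(j)=\psi(0)2^{-j(j-1)/2}$ and $\phi=1/\psi$. The series $f$ of Lemma~\ref{lem:cyclic} is therefore factorable. If it were decomposable, we would have $\psi_+=\psi\psi_-$ for linear recurrences $\psi_\pm$ with no zero term. Their weights generate a field that embeds in $\mathbb C$. There $\psi_-$ grows at most exponentially, so the generating function of $\psi_+$ is entire. Being rational, it is a polynomial, which is a contradiction.

For 2), take a deterministic two-counter machine with an accepting and a rejecting halting state. It starts in state $0$ with empty counters, and we may assume that it runs for at least two steps. No algorithm separates the machines that accept from those that reject. Using the prime-power coding of \cite{Minsky}, represent counters $x,y$, time $s$ and state $q$ by $2^x3^y5^s7^q$. One step is then a partial map $T$ on the positive integers. It is defined at $j$ when the exponent of $7$ in $j$ is a non-halting state. It multiplies $j$ by one of finitely many rational numbers, selected by that state and by whether $2$ and $3$ divide $j$, and it raises the exponent of $5$ by one.

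Call $j$ accepting if its exponent of $7$ is the accepting state. The sets
\[
R_1=\{(j,j):j\ge1\}\cup\{(j,T(j)):T(j)\text{ defined}\},\qquad R_2=\{(1,j):j\text{ accepting}\}
\]
are disjoint and effectively semilinear. Hence we can construct regular languages $H_1,H_2$ with $R_i=\{(|w|_a,|w|_b):w\in H_i\}$. Let $\omega$ be $1$ on $H_1$, $\frac12$ on $H_2$, and $0$ elsewhere, and let $f$ be given by Lemma~\ref{lem:cyclic}.

Suppose that the machine accepts. For any balancing pair, $R_1$ forces $\psi$ to be constant along the run from $1$, with $\phi(1)\psi(1)=1$. At the last number $j$ of the run, $R_2$ forces $\phi(1)\psi(j)=\frac12$. This is impossible, so $f$ is not factorable.

Suppose that the machine rejects, ending at $j^*$. Let $\Omega$ be the set of numbers that reach $j^*$ in zero or more steps. It is finite, because each number has finitely many preimages and the exponent of $5$ in $j^*$ bounds the number of steps. It contains $1$ and no accepting number. Moreover, whenever $T(j)$ is defined, $j\in\Omega$ if and only if $T(j)\in\Omega$. Put $\psi=1$ on $\Omega$, $\psi=\frac12$ elsewhere, and $\phi=1/\psi$. These eventually constant sequences balance $\omega$, so $f$ is decomposable. A decision procedure for either property would thus separate acceptance from rejection.
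\end{proof}

Theorems~\ref{thm:acyclic} and~\ref{thm:cyclic} settle Problems~\ref{pr:memory} and~\ref{pr:test}. In particular, on every cyclic architecture some task satisfies $EC$ for all divisions into two teams without being factorable, since otherwise factorability would be decidable. The next example shows that strict positivity cannot replace acyclicity, in contrast with the classical Hammersley--Clifford theorem.

\begin{example}
Let $E_1=\{c,a,b\}$, $E_2=\{c,b,d\}$ and $E_3=\{c,a,d\}$. Let $m=|w|_c$, and let $x,y,z\in\{0,1\}$ be the parities of $|w|_a,|w|_b,|w|_d$. The series
\[
f(w)=(m+1)^{|x-y|+|y-z|-|x-z|}
\]
is positive and factorable. It is rational because the exponent is always $0$ or $2$. Consider a decomposition on the strings $c^ma^xb^yd^z$. Any values of two of the parities extend to a triple with exponent $0$. So each local factor, as a sequence in $m$, has a reciprocal that is a linear recurrence. The same would then hold for $(m+1)^2$, contrary to (F3).
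\end{example}

\section{Example}\label{sec:example}

Three robots move between Rooms $0$ and $1$ and may break down on the way. The broadcast command $c$ calls them to Room $1$, and $d$ calls them to Room $0$. Each robot reports a room, initially Room $0$, and its private event $a_i$ changes its report. The architecture $E_i=\{c,d,a_i\}$ is acyclic, with $\pa(1)=\pa(2)=3$.

The task prescribes the probability that all robots are working and are where they report to be. It is given by a population model, which does not track individual positions. The state is $s=(s_0,s_1,s_2,s_3)$, initially $(1,0,0,0)$, and the required value is $s_l$ when $l$ robots report Room $1$. The command $c$ acts by
\[
s\mapsto\Bigl(\frac{s_0}{64},\ \frac{s_0+2s_1}{32},\ \frac{s_0+4s_1+4s_2}{16},\ \frac{s_0+6s_1+12s_2+8s_3}{8}\Bigr),
\]
and $d$ acts in the same way with the coordinates reversed. Together with the three reports, this is a weighted automaton of dimension $32$.

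On either tree cut, $EC$ says that
\[
\begin{pmatrix}s_0&s_1&s_2\\ s_1&s_2&s_3\end{pmatrix}
\]
has rank at most one in every reachable state. This holds, because the vectors $s_l=x_0^{3-l}x_1^l$ include the initial state and are preserved by both commands. Indeed, $c$ corresponds to $(x_0,x_1)\mapsto(x_0/4,\ x_0/2+x_1)$, and $d$ to its mirror image.

A decomposition gives each robot the vector $(x_0,x_1)$, initially $(1,0)$, together with its own report, for a dimension of $4$. A robot called out of its room passes with probability $\frac12$, stays with probability $\frac14$, and breaks down otherwise. The local coordinate $x_0$ is the cube root of $s_0$, so the local state is not a linear image of the global one.

Suppose instead that the initial state is $(\frac12,0,0,\frac12)$, so that the robots start together in a random room. Then $s_0s_3\ne s_1s_2$ and Step~1 rejects. No independent local behaviors achieve that task, whatever memory they use.

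\section{Conclusion}\label{sec:conclusion}

For weighted automata in characteristic zero, one exchange identity per tree cut characterizes decomposability on acyclic architectures. When the identities hold, finite-dimensional agents achieve the task, and for weights in $\mathbb Q$ the hierarchical algorithm finds them. On every cyclic architecture, finite-dimensional agents are strictly weaker than unrestricted ones, and no decision procedure exists.

Two limitations remain. The polynomial bound applies to the test only, and we have no explicit bound on the dimension of the local automata or on the time needed to find them. Also, the local automata are linear systems that may have signed weights, and by Remark~\ref{rem:stochastic} they cannot always be made stochastic.

\section{Appendix}

\subsection{Proof for Lemma \ref{lem:exchange}}\label{app:exchange}

The string $p_{F_1}(z_{ij})$ does not depend on $j$, and $p_{F_2}(z_{ij})$ does not depend on $i$. Hence factorability implies $EC$.

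Conversely, assume $EC$. Let $w=uabv$ and $w'=ubav$, with $a\in F_1\setminus C$ and $b\in F_2\setminus C$. Form $\tilde u,\tilde v$ by replacing each private event $e$ of $u,v$ by $e^1e^2$. The tagged strings $\tilde u\,a^1b^1a^2b^2\,\tilde v$ and $\tilde u\,b^1a^1b^2a^2\,\tilde v$ give
\[
f(w)^2=f(w)f(w')=f(w')^2 ,
\]
so $(f(w)-f(w'))^2=0$. Strings with the same two projections differ by such swaps. Thus $f(w)$ depends only on the pair $(p_{F_1}(w),p_{F_2}(w))$.

For each $c\in C^*$, these values form a matrix whose rows and columns are the strings of $F_1^*$ and $F_2^*$ that project to $c$. Every $2\times2$ minor is a value of $\Delta_f$, so the matrix is a column times a row. These columns and rows, taken over all $c$, are the required functions.

Each map $z\mapsto z_{ij}$ is a morphism. If $f$ has an automaton of dimension $N$, then $\Delta_f$ has one of dimension $2N^2$, and (F2) applies. \qed

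\subsection{Proof for Lemma \ref{lem:split}}\label{app:split}

The proof uses four auxiliary lemmas. The first two build a finite control whose states are matrices over function fields. The other two show that factorizations can be pulled back along its transitions and that finitely many kinds of factorization suffice. The standard facts about valuations that we use are in \cite[Chapter VI]{ZS}.

Fix matrices $\mu_e(t)\in k[t]^{N\times N}$ for $e\in C$. Let $M_0$ be the monoid generated by their values at all points over $k$, and let $J$ be the ideal of polynomials over $k$ that vanish on $M_0$. For a field $L\supseteq k$, let $M(L)$ be the set of zeros of $J$ in $L^{N\times N}$.

The set $M(L)$ is a monoid. Indeed, let $D\in J$ and $y\in M(L)$. For $x\in M_0$, the polynomial $Y\mapsto D(xY)$ lies in $J$, so $D(xy)=0$. The polynomial $X\mapsto D(Xy)$ thus vanishes on $M_0$. It is therefore an $L$-linear combination of elements of $J$, and it vanishes on $M(L)$.

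Call a field \emph{admissible} if it is the function field of a geometrically integral $k$-variety that has a Zariski-dense set of $k$-points and is rational over the algebraic closure $\bar k$. If $K$ and $K'$ are admissible, then so is the fraction field $K\cdot K'$ of $K\otimes_kK'$, which belongs to the product variety.

A \emph{family} $m$ is an admissible field $K_m$ together with a matrix in $M(K_m)$, also written $m$. The product $mm'$ of two families is the matrix product over $K_m\cdot K_{m'}$. Thus \emph{every factor in a product of families has its own independent variables}, even if the same family occurs twice. The identity matrix over $k$ is a family $I$. Since $k$ is infinite, each $\mu_e(t)$ is a family over $k(t)$.

A \emph{place} $\pi$ from $K'$ to $K$ is a $k$-algebra homomorphism from a valuation ring $\mathcal O_\pi\supseteq k$ of $K'$ into $K$, whose kernel is the maximal ideal. Field embeddings are included. We write $m\preceq m'$ if some place from $K_{m'}$ to $K_m$ is defined on the entries of $m'$ and sends $m'$ to $m$. For every family $u$,
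\begin{equation}\label{eq:compatible}
m\preceq m'\quad\text{implies}\quad um\preceq um'.
\end{equation}
To see this, extend $\pi$ to a map $K_u\otimes\mathcal O_\pi\to K_u\otimes K_m$ and localize at its kernel. Expand a nonzero element of $K_u\otimes K_{m'}$ in a $k$-basis of $K_u$ and divide by a coefficient of least valuation. The result has nonzero image, so it is a unit of the localization. The localization is therefore a valuation ring of $K_u\cdot K_{m'}$, and it gives the required place.

\begin{lemma}\label{lem:loop}
For each family $s$ of rank $r\ge1$ there is a finite set $\mathcal G_s$ of families with the following property. If $m$ is a family with $\rk(sms)=r$, then $sms\preceq sgs$ for some $g\in\mathcal G_s$.
\end{lemma}

\begin{proof}
We may assume that some family $m_0$ has $\rk(sm_0s)=r$. The Frobenius inequality
\[
\rk(XYZ)\ge\rk(XY)+\rk(YZ)-\rk(Y)
\]
shows that $sm_0sm_0s$ has rank $r$. So $u=m_0sm_0$, $su$ and $us$ all have rank $r$. These ranks are preserved when $u$ is evaluated at any $k$-point of a suitable nonempty open subset of its variety. By density we obtain $u_0\in M(k)$ with $\rk u_0=\rk(su_0)=\rk(u_0s)=r$. Write $u_0=PQ$, with $P\in k^{N\times r}$ and $Q\in k^{r\times N}$. Then $Qs$ and $sP$ have rank $r$, and $QsP$ is invertible by the same inequality.

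Let $\Gamma_0=QM(k)P\cap GL_r(k)$. This set is closed under multiplication, because $PQ\in M(k)$. If a polynomial $D$ over $k$ vanishes on $\Gamma_0$, then $D(QXP)\det(QXP)\in J$. Since $QsP$ is invertible, $\Gamma_0$ is therefore nonempty. Its Zariski closure $\Gamma$ in $GL_r$ is a closed subsemigroup, and hence an algebraic group \cite[Lemma 4]{HOPW}. For every field $L\supseteq k$ we have:
\begin{itemize}
\item[(a)] if $x\in M(L)$ and $QxP$ is invertible, then $QxP\in\Gamma(L)$;
\item[(b)] $P\,\Gamma(L)\,Q\subseteq M(L)$.
\end{itemize}
Property (a) follows from the observation about $D$. Property (b) follows from $P\Gamma_0Q\subseteq u_0M(k)u_0\subseteq M(k)$.

Each irreducible component $\Gamma_j$ of $\Gamma$ over $\bar k$ contains a dense subset of $\Gamma_0$, so it is defined over $k$ and has dense $k$-points. It is a coset of a connected linear algebraic group. It is therefore smooth, and it is rational over $\bar k$ by Chevalley's theorem \cite{Chev}. Thus $k(\Gamma_j)$ is admissible. Let $\kappa_j$ be the generic point of $\Gamma_j$. By (b), $g_j=P\kappa_jQ$ is a family. We take $\mathcal G_s$ to be the set of these families.

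Now let $\rk(sms)=r$. Let $L$ be the field of $sms$, and write $s'$ for the second copy of $s$. Left multiplication by $Q$ is injective on the column space of $s$, and right multiplication by $P$ is injective on the row space of $s'$. So the map $X\mapsto QXP$ is injective and preserves rank on $sL^{N\times N}s'$. By (a),
\[
\kappa=(QsP)^{-1}\,(Qsms'P)\,(Qs'P)^{-1}\in\Gamma(L).
\]
The matrices $sP\kappa Qs'$ and $sms'$ have the same image under that map, so they are equal.

The point $\kappa$ lies on some $\Gamma_j$. The local ring of $(\Gamma_j)_L$ at $\kappa$ is regular, with residue field $L$. Setting a regular system of parameters to zero, one at a time, extends evaluation at $\kappa$ to a place from $L\cdot k(\Gamma_j)$ to $L$ that fixes $L$. Its restriction to the subfield $K_s\cdot k(\Gamma_j)\cdot K_s$ sends $sg_js'$ to $sms'$.
\end{proof}

\begin{lemma}\label{lem:control}
For each finite set $S$ of families there is a finite set $\mathcal F$ of families, containing $I$, such that for all $m\in\mathcal F$ and $s\in S$ there is $m'\in\mathcal F$ with $ms\preceq m'$.
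\end{lemma}

\begin{proof}
If $S$ is empty, take $\{I\}$. Otherwise we use induction on the largest rank $r$ in $S$. If $r=0$, take $I$ and the zero matrix over $k$.

Let $r\ge1$. Let $\mathcal G$ consist of the products $b_1\cdots b_l$, with $l\ge0$, in which $b_i\in\{s_i\}\cup s_i\mathcal G_{s_i}s_i$ for pairwise distinct members $s_1,\dots,s_l$ of $S$ of rank $r$. This set is finite and contains $I$.

Suppose that $g=b_1\cdots b_l\in\mathcal G$, $s\in S$ and $\rk(gs)=r$. We claim that $gs\preceq g'$ for some $g'\in\mathcal G$. The family $s$ has rank $r$. If it is none of the $s_i$, then $gs\in\mathcal G$. If $s=s_i$, then $b_i\cdots b_ls$ has the form $sms$ and has rank $r$. Lemma~\ref{lem:loop} and \eqref{eq:compatible} then give $gs\preceq b_1\cdots b_{i-1}sg''s\in\mathcal G$ for some $g''\in\mathcal G_s$. This proves the claim.

Apply the induction hypothesis to $S'=\{gs:g\in\mathcal G,\ s\in S,\ \rk(gs)<r\}$ to obtain $\mathcal F'$, and put $\mathcal F=\mathcal F'\mathcal G$. Let $u\in\mathcal F'$, $g\in\mathcal G$ and $s\in S$. If $\rk(gs)=r$, then $ugs\preceq ug'\in\mathcal F$ by the claim and \eqref{eq:compatible}. Otherwise $gs\in S'$, and $u(gs)\preceq u'$ for some $u'\in\mathcal F'\subseteq\mathcal F$.
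\end{proof}

From now on, all valuations are trivial on $k$. For a finite-dimensional $k$-subspace $V$ of a field $K$, let $\nu(V)$ be the least value of a valuation $\nu$ on $V$, and put
\[
\overline V=\{x\in K:\nu(x)\ge\nu(V)\text{ for all valuations }\nu\text{ of }K\}.
\]
Equivalently, $\overline V$ is the intersection of the modules $V\mathcal O$ over all valuation rings $\mathcal O\supseteq k$ of $K$. This is the completion of \cite[Appendix 4]{ZS}. We write $V[t]$ for the polynomials with coefficients in $V$. By Gauss's lemma, every $\nu$ extends to a valuation of $K(t)$ that assigns to a polynomial the least value of its coefficients.

\begin{lemma}\label{lem:closure}
Let $V\subseteq K$ and $V'\subseteq K'$ be finite-dimensional.
\begin{enumerate}
\item If a place $\pi$ from $K'$ to $K(t)$ is defined on $V'$ and $\pi(V')\subseteq V[t]$, then it is defined on $\overline{V'}$ and $\pi(\overline{V'})\subseteq\overline V[t]$.
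\item If $x,y\in K[t]$ and $xy\in\overline V[t]$, then every product of a coefficient of $x$ and a coefficient of $y$ lies in $\overline V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\in\overline{V'}$. Then $x\in V'\mathcal O_\pi\subseteq\mathcal O_\pi$. For each valuation ring $\mathcal O$ of $K(t)$, the ring $\pi^{-1}(\mathcal O)$ is a valuation ring of $K'$. Hence $x\in V'\pi^{-1}(\mathcal O)$ and $\pi(x)\in V[t]\,\mathcal O$. Taking for $\mathcal O$ the localizations of $K[t]$ at its irreducible polynomials gives $\pi(x)\in K[t]$. Taking the Gauss extensions shows that its coefficients lie in $\overline V$. This proves 1). Part 2) follows from $\nu(x)+\nu(y)=\nu(xy)\ge\nu(V)$ for every Gauss extension $\nu$.
\end{proof}

A \emph{splitting} of $\overline V$ is a pair $(X,Y)$ of nonzero $k$-subspaces of $K$ with $XY\subseteq\overline V$.

\begin{lemma}\label{lem:finite}
Let $K$ be admissible and let $V\subseteq K$ be finite-dimensional. There is a finite set $\mathcal T$ of finite-dimensional splittings of $\overline V$ with the following property. For every splitting $(X,Y)$ there are $(X',Y')\in\mathcal T$ and $\theta\in K\setminus\{0\}$ with $\theta X\subseteq X'$ and $\theta^{-1}Y\subseteq Y'$.
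\end{lemma}

\begin{proof}
If $V=0$ there are no splittings, so assume $V\ne0$. Write $K\otimes_k\bar k=\bar k(\zeta)$ for a tuple $\zeta$ of independent variables, and let $\widetilde V$ be the completion of $V$ in this larger field. It is a $\bar k$-space and is stable under $\mathrm{Gal}(\bar k/k)$. Since valuations of $K$ extend to $\bar k(\zeta)$, we have $\widetilde V\cap K=\overline V$.

Let $\mathcal P_d$ be the space of polynomials in $\bar k[\zeta]$ of degree at most $d$. Choose $d$ and a nonzero polynomial $q$ with $qV\subseteq\mathcal P_d$. The valuations at irreducible polynomials, together with the valuation $-\deg$, show that $q\widetilde V\subseteq\mathcal P_d$. So $\overline V$ is finite-dimensional over $k$. Both members of a splitting have dimension at most $\dim\overline V$, and every splitting is therefore contained in a maximal one. Each valuation cuts out a subspace of the finite-dimensional space $q^{-1}\mathcal P_{2d}$. Hence there are finitely many valuations $\nu_1,\dots,\nu_l$ with
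\begin{equation}\label{eq:cutout}
\widetilde V=\{x\in q^{-1}\mathcal P_{2d}:\nu_i(x)\ge\nu_i(V)\text{ for }i=1,\dots,l\}.
\end{equation}

For each maximal splitting $(X,Y)$, choose $\rho\in\bar k(\zeta)$ so that $\rho$ times a basis of $X$ is a list of polynomials with greatest common divisor $1$. Since $(\rho X)(q\rho^{-1}Y)\subseteq\mathcal P_d$, unique factorization shows that $q\rho^{-1}Y$ consists of polynomials. Degrees add, so both $\rho X$ and $q\rho^{-1}Y$ lie in $\mathcal P_d$. Define the \emph{type} of the splitting to be $(\nu_i(\rho X))_{i\le l}$. Elements of distinct value are linearly independent over $\bar k$, so each $\nu_i$ takes finitely many values on $\mathcal P_d$. There are thus finitely many types.

Let $(X,Y)$ and $(X',Y')$ be maximal splittings of the same type, with multipliers $\rho$ and $\rho'$. For $x\in X$ and $y'\in Y'$, the element $(\rho/\rho')xy'$ lies in $q^{-1}\mathcal P_{2d}$. Its value under $\nu_i$ is at least
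\[
\nu_i(\rho'X')+\nu_i(Y'/\rho')\ge\nu_i(V).
\]
By \eqref{eq:cutout}, $(\rho/\rho')XY'\subseteq\widetilde V$.

The element $\rho/\rho'$ lies in $K\otimes_kk'$ for some finite Galois extension $k'/k$. The trace form is nondegenerate, so for some $b\in k'$ the trace $\theta\in K$ of $b\rho/\rho'$ is nonzero. Galois stability gives $\theta XY'\subseteq\widetilde V\cap K=\overline V$. By maximality of $(X',Y')$, we get $\theta X\subseteq X'$. The symmetric argument gives $\dim X'\le\dim X$, so $\theta X=X'$. Maximality then gives $\theta^{-1}Y\subseteq Y'$. It suffices to put into $\mathcal T$ one maximal splitting of each type.
\end{proof}

We now prove Lemma~\ref{lem:split}. By taking a direct sum, we may assume that the four series share $\lambda$ and the matrices $\mu_e(t)$, and differ only in their final vectors $\gamma_{ij}$. By hypothesis, the polynomial $X\mapsto\det(\lambda X\gamma_{ij})_{i,j}$ lies in $J$.

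\emph{The finite control.} Apply Lemma~\ref{lem:control} to $S=\{\mu_e(t):e\in C\}$. For each $m\in\mathcal F$ and $e\in C$, fix $\delta(m,e)\in\mathcal F$ and a place $\pi_{m,e}$ from $K_{\delta(m,e)}$ to $K_m(t)$ that sends $\delta(m,e)$ to $m\mu_e(t)$. This is a deterministic automaton with initial state $I$. Let $V_m$ be the $k$-span of the entries of $m$, so that $\overline{V_I}=k$. By Lemma~\ref{lem:closure}, $\pi_{m,e}$ restricts to a $k$-linear map $\overline{V_{\delta(m,e)}}\to\overline{V_m}[t]$.

Let $c=e_1\cdots e_l$ have the run $I=m_0,m_1,\dots,m_l$. Apply these linear maps from the last transition to the first, coefficient by coefficient, using the variables $t_r$ at position $r$. This gives a linear map $\pi_c:\overline{V_{m_l}}\to k[t_1,\dots,t_l]$ with
\begin{equation}\label{eq:pullback}
\pi_c(m_l)=\mu_{e_1}(t_1)\cdots\mu_{e_l}(t_l).
\end{equation}

\emph{Pulling back a splitting.} Let $\mathcal T_m$ be the set given by Lemma~\ref{lem:finite} for $V_m$, with the pair $(0,0)$ added. We take $\mathcal T_I=\{(k,k),(0,0)\}$. We claim that for all $m$, $e$ and $(X',Y')\in\mathcal T_{\delta(m,e)}$ there are $(X,Y)\in\mathcal T_m$ and linear maps $\xi:X'\to X[t]$ and $\eta:Y'\to Y[t]$ with
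\begin{equation}\label{eq:step}
\xi(x)\eta(y)=\pi_{m,e}(xy)\qquad(x\in X',\ y\in Y').
\end{equation}
Write $\pi=\pi_{m,e}$. If $\pi(X'Y')=0$, take the pair $(0,0)$. Otherwise choose $x_0\in X'$ and $y_0\in Y'$ with $\pi(x_0y_0)\ne0$. Since $\pi$ is multiplicative, the maps
\[
\xi(x)=\pi(xy_0),\qquad \eta(y)=\pi(x_0y)/\pi(x_0y_0)
\]
satisfy \eqref{eq:step}. Divide $\xi$ by a greatest common divisor of its values in $K_m[t]$, and multiply $\eta$ by it. All products $\xi(x)\eta(y)$ are polynomials, so both maps now take values in $K_m[t]$. By Lemma~\ref{lem:closure}, the coefficients of their values span a splitting of $\overline{V_m}$. Rescaling by the $\theta$ of Lemma~\ref{lem:finite} proves the claim. Fix one such choice for each $m$, $e$ and $(X',Y')$.

\emph{Factoring the outputs.} For $m\in\mathcal F$, the matrix $(\lambda m\gamma_{ij})$ has entries in $V_m$ and determinant zero. Over the field $K_m$ we can therefore write $\lambda m\gamma_{ij}=x_i^my_j^m$. If the matrix is nonzero, the elements $x_i^m$ and $y_j^m$ span a splitting, and after rescaling they lie in the two members of a pair $\tau_m\in\mathcal T_m$. If it is zero, take all four elements to be zero and $\tau_m=(0,0)$.

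For a string $c$ as above, start from $\tau_{m_l}$ and apply the claim backwards along the run. Composing the maps $\xi$ coefficient by coefficient gives a linear map $\xi_c$ into $k[t_1,\dots,t_l]$. Composing the maps $\eta$ gives $\eta_c$. By \eqref{eq:step}, bilinearity and induction along the run, $\xi_c(x)\eta_c(y)=\pi_c(xy)$. Define
\[
x_i(c)=\xi_c(x_i^{m_l}),\qquad y_j(c)=\eta_c(y_j^{m_l}).
\]
By \eqref{eq:pullback}, $x_i(c)y_j(c)=\pi_c(\lambda m_l\gamma_{ij})=\Phi_{ij}(c)$.

\emph{Finite dimension.} Consider the finite-dimensional space
\[
\mathcal X=\bigoplus_{m\in\mathcal F}\ \bigoplus_{(X,Y)\in\mathcal T_m}X .
\]
Define a linear map $\Xi_e:\mathcal X\to\mathcal X[t]$ as follows. On the summand indexed by $(m',\tau')$, it is the sum of the maps $\xi$ chosen for $(m,e,\tau')$, over all $m$ with $\delta(m,e)=m'$. Let $\gamma_i$ be the vector with $x_i^m$ in the summand $(m,\tau_m)$ for every $m$, and zero elsewhere. Let $\lambda'$ read the summand $(I,(k,k))$.

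The product $\lambda'\Xi_{e_1}(t_1)\cdots\Xi_{e_l}(t_l)\gamma_i$ expands as a sum over the runs of $\delta$ on $c$ from all states. Only the run from $I$ can contribute, and it contributes $x_i(c)$. So $x_i$ is a parametric series. The same construction with the spaces $Y$ and the maps $\eta$ represents $y_j$. \qed

\subsection{Proof for Lemma \ref{lem:separate}}\label{app:separate}

Let $L=\varphi(\supp g)\subseteq C^*$, where $(\lambda,\mu,\gamma)$ computes $g$. For $e\in C$, let $\mu_e(t)$ be a linear combination, with distinct variables as coefficients, of a basis of the span of $\{\mu(w):\varphi(w)=e\}$. By multilinearity, the resulting parametric series $\Phi$ is nonzero on a nonempty string $c$ exactly when $c\in L$. Also, $\Phi(\varepsilon)\ne0$ implies $\varepsilon\in L$. Construct $\Phi'$ from $L'$ in the same way. Then $\Phi\Phi'=0$.

Represent both series with a common $\lambda$ and common matrices, and with final vectors $\gamma,\gamma'$. Form the finite control of Appendix~\ref{app:split}, whose construction applies to any matrices $\mu_e(t)$. The polynomial $(\lambda X\gamma)(\lambda X\gamma')$ lies in $J$. Since $K_m$ is a field, each state $m$ has $\lambda m\gamma=0$ or $\lambda m\gamma'=0$. Declare $m$ accepting when $\lambda m\gamma\ne0$. By \eqref{eq:pullback}, $\Phi(c)=0$ for every rejected string and $\Phi'(c)=0$ for every accepted string. The accepted language is therefore a separator, once $\varepsilon$ is added or removed as needed. \qed

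\subsection{Proof for Lemma \ref{lem:inherit}}\label{app:inherit}

Agent $1$ is a leaf, so $(E_1,E')$ is a tree cut. Theorem~\ref{thm:two} gives rational series $g,h$ with $f(w)=g(p_1(w))h(p_{E'}(w))$. Put $C_1=E_1\cap E'\subseteq E_{\pa(1)}$, and let $L=p_{C_1}(\supp g)$.

Fix a tree cut $(F_1,F_2)$ of $(E_2,\dots,E_n)$. Since $EC$ is symmetric in the two sides, we may assume that $\pa(1)$ is in the first team. Then $C_1\subseteq F_1$, and $(F_1\cup E_1,F_2)$ is a tree cut of the whole architecture with the same common events. For a tagged string $z$ of $(F_1,F_2)$, put $c_i(z)=p_{C_1}(z_{i1})=p_{C_1}(z_{i2})$.

Let $\tilde z$ be a tagged string of the larger cut. Let $z$ be obtained from it by erasing the tagged events of $E_1\setminus C_1$, and put $u_i=p_1(\tilde z_{i1})=p_1(\tilde z_{i2})$. Then
\[
0=\Delta_f(\tilde z)=g(u_1)g(u_2)\Delta_h(z).
\]
Every triple $(z,u_1,u_2)$ with $p_{C_1}(u_i)=c_i(z)$ arises in this way: insert the events of $u_i$ outside $C_1$ into $z$, with tag $i$. Hence $\Delta_h(z)=0$ whenever $c_1(z),c_2(z)\in L$.

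The language $\{c_1(z):\Delta_h(z)\ne0,\ c_2(z)\in L\}$ is therefore disjoint from $L$. It is a support image, by way of the rational series $\tilde z\mapsto g(u_2)\Delta_h(z)$. Lemma~\ref{lem:separate} gives a regular language $R_1\supseteq L$ disjoint from it. Next, $\{c_2(z):\Delta_h(z)\ne0,\ c_1(z)\in R_1\}$ is a support image, and it is disjoint from $L$ by the choice of $R_1$. So some regular language $R_2\supseteq L$ is disjoint from it. Thus $\Delta_h(z)=0$ whenever $c_1(z)\in R_1$ and $c_2(z)\in R_2$.

Let $R\subseteq C_1^*$ be the intersection of the languages $R_1\cap R_2$ over all tree cuts of the smaller architecture. Define $h'(v)=h(v)$ if $p_{C_1}(v)\in R$, and $h'(v)=0$ otherwise. This series is rational. Since $L\subseteq R$, replacing $h$ by $h'$ leaves the product $f$ unchanged. On each tree cut, $\Delta_{h'}(z)$ equals $\Delta_h(z)=0$ if $c_1(z),c_2(z)\in R$, and otherwise both of its terms vanish. So $g$ and $h'$ are as required. \qed

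\subsection{Proof for Lemma \ref{lem:cyclic}}\label{app:cyclic}

Join two events by an edge if some $E_i$ contains both. By \cite{BFMY}, an architecture is acyclic if this graph is chordal and each of its cliques lies in some $E_i$. A cyclic architecture therefore falls under one of two cases, in which we rename two of its events as $a$ and $b$.

\emph{Case 1: there is a chordless cycle $a,b,e_1,\dots,e_l$ with $l\ge2$.} Put $Z=\{e_1,\dots,e_l\}$ and $\mathcal U=\{\emptyset,Z\}$, with signs $\sigma(Z)=1$ and $\sigma(\emptyset)=-1$.

\emph{Case 2: some clique lies in no $E_i$.} A minimal such clique has at least three events. Write it as $\{a,b\}\cup Z$, with $a,b\notin Z$. Let $\mathcal U$ consist of all subsets of $Z$, with signs $\sigma(U)=(-1)^{|Z\setminus U|}$.

For a string $w$, let $U(w)$ be the set of events of $Z$ that occur in it. Call $w$ \emph{legal} if it uses only events of $\{a,b\}\cup Z$, uses each event of $Z$ at most once, has $U(w)\in\mathcal U$, and has $p_{\{a,b\}}(w)\in H$. Define the rational series
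\[
f(w)=\begin{cases}
\omega(p_{\{a,b\}}(w))&\text{if $w$ is legal and }U(w)=Z,\\
1&\text{if $w$ is legal and }U(w)\ne Z,\\
0&\text{otherwise.}
\end{cases}
\]

Legality is a conjunction of regular conditions, each of which one agent can check. In Case~1, the condition $U(w)\in\mathcal U$ is checked on the pairs $e_i,e_{i+1}$. Moreover, some agent sees $a$ and can tell, on legal strings, whether $U(w)=Z$. In Case~1 it is an agent that sees $e_l$ and $a$, and in Case~2 one that sees $Z\cup\{a\}$. The same holds for $b$.

Suppose that $\phi,\psi$ balance $\omega$. Let each agent contribute the characteristic function of its checks. Let the two agents just described also contribute $\phi(|w|_a)$ and $\psi(|w|_b)$, respectively, when their observations indicate $U(w)=Z$. This factors $f$, and the factors are rational if $\phi,\psi$ are linear recurrences. This proves 2) and one direction of 1).

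Conversely, suppose that \eqref{eq:product} holds. For $w\in H$ and $U\in\mathcal U$, let $w_U$ be $w$ followed by the events of $U$, listed according to a fixed order of $Z$. Then $f(w_U)\ne0$, and
\[
\omega(w)=\prod_{U\in\mathcal U}f(w_U)^{\sigma(U)}=\prod_{i=1}^n\rho_i(w),\qquad
\rho_i(w)=\prod_{U\in\mathcal U}f_i(p_i(w_U))^{\sigma(U)} .
\]
An agent that sees both $a$ and $b$ sees no event of $Z$ in Case~1, and misses some event of $Z$ in Case~2. In both cases its factors cancel in pairs, so $\rho_i=1$. If $a\notin E_i$, then $\rho_i(w)$ depends only on $|w|_b$; let $\psi$ be the product of these $\rho_i$. The remaining $\rho_i(w)$ depend only on $|w|_a$; let $\phi$ be their product. Extend both by $1$ to the arguments that do not arise from $H$. They balance $\omega$, which completes 1).

Finally, if $f_i$ is rational, then $j\mapsto f_i(p_i(b^jv))$ is a linear recurrence for every fixed string $v$. Collecting the factors of $\psi$ with sign $+1$ into $\psi_+$, and those with sign $-1$ into $\psi_-$, proves 3). \qed

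\end{document}
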